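# The minimax exponent of linear discriminant analysis with sparse covariance depends on the sparsity radius and the eigenvalue bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for thresholded linear discriminant analysis (LDA) assume normal classes, sparse mean differences, and a covariance matrix with eigenvalues in $[1/c_0,c_0]$ and rows satisfying $\sum_l|\sigma_{kl}|^h\le C$. We determine how far these guarantees can be improved. Fix $0<h<1$, $c_0>1$ and $C>c_0^{-h}$. Consider $K=n^{\kappa+o(1)}$ separated classes of equal size, where $\kappa<1$, $p\ge n$ and $\log p=n^{o(1)}$. Suppose that the squared Mahalanobis lengths and the $l_{2g}$ sparsity measures of the mean differences obey a suitable $O(\log n)$ bound. We prove that the minimax relative excess error is $n^{-\min\{(1-\kappa)(1-g),\,\gamma\}+o(1)}$, where $\gamma=1-h\max\{1/2,\,2-2/r_*\}$ and $r_*$ is the critical index for uniform invertibility of the covariance class on $l_r$. The exponent $\gamma$ depends on $C$ and $c_0$, and takes every value in $(1-h,1-h/2]$ as $C$ varies. A corrected thresholding rule attains the minimax exponent, whereas the usual thresholding rule can miss it. For fixed $K$, bounded mean parameters, $p\ge n^2$, $\log p=o(n)$ and varying $C$, uniform asymptotic optimality is possible if and only if $C\{\sqrt{\log n/n}+\log p/n\}^{1-h}\to0$.

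**Short title:** Minimax exponent of sparse LDA

## 1. Introduction

When the dimension $p$ exceeds the sample size $n$, Fisher's rule can be no better than guessing (Bickel and Levina, 2004). Shao et al. (2011) repaired it for two classes by thresholding the mean difference and the covariance matrix $\Sigma$. Luo and Qi (2015) extended the rule and its theory to $K$ classes. Both papers require that
$$d_n=C(\log p/n)^{(1-h)/2}\to0,$$
where $d_n$ is the operator norm rate for thresholding $\Sigma$ (Bickel and Levina, 2008). For fixed $C$, their bounds on the relative excess error are at best of order $n^{-(1-h)/2}$ and $K^2n^{-(1-h)/4}$, respectively. Cai and Zhou (2012) showed that $d_n$ is the minimax rate for estimating $\Sigma$. Since excess error is typically quadratic in estimation error, one might expect the true cost of the unknown covariance to be $d_n^2$, or about $n^{-(1-h)}$.

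Later theory mainly concerns other models. Cai and Zhang (2019) found the minimax rate when the direction $\Sigma^{-1}(\mu_2-\mu_1)$ is sparse, as in Cai and Liu (2011). Mai et al. (2019) and Bing et al. (2026) gave multiclass bounds for structured directions. Fan et al. (2013) treated sparse precision matrices, and Abramovich and Pensky (2019) studied feature selection with many classes. These results do not cover the present model, in which the direction can have a polynomially large $l_1$ norm. To our knowledge, its minimax rate has not been determined.

In this paper, we find the exponent of that rate for fixed $C$ and $c_0$, under the growth conditions of Theorem 3.2. The cost of the covariance is always polynomially smaller than $d_n^2$. Its exponent varies with $C$ and $c_0$, which in the earlier bounds affect only the constant factor. We construct a rule that attains the exponent, and show that the usual thresholding rule need not. We also let $C$ grow, with fixed $K$ and bounded mean parameters. Then no rule can dispense with $d_n\to0$ when $n^2\le p\le n^{O(1)}$. For larger $p$ with $\log p=o(n)$, we give the exact condition that replaces it.

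Several ideas are borrowed:

- The random sparse rows in the lower bound are adapted from Cai and Zhou (2012). Their size reflects the square root transition for sparse linear functionals (Collier et al., 2017).
- On trees, invertibility on $l_2$ is known not to imply invertibility on $l_1$ (Figà-Talamanca and Picardello, 1983; Tessera, 2011).
- Bounding inverses by Chebyshev approximation follows Demko et al. (1984).
- Our margin bound uses the argument of Nazarov (2003), as presented by Chernozhukov et al. (2017).

The main new steps are an amplification lemma, which turns any failure of uniform $l_r$ invertibility into a hard classification problem, and a bias correction carried out scale by scale.

Section 2 sets up the model and Section 3 states the main theorems. Sections 4 and 5 treat the usual and the corrected thresholding rules, and Section 6 is a discussion. Proofs are in the Appendix.

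## 2. Sparse LDA and the minimax error ratio

We write $\|v\|_r$ for the $l_r$ norm of a vector and $e_k$ for the $k$th coordinate vector. For a matrix $Y$, let $\|Y\|_r$ be its operator norm on $l_r$, let $\|Y\|=\|Y\|_2$, and let
$$[Y]_h=\max_k\sum_l|Y_{kl}|^h,\qquad 0^0=0 .$$
If $Y$ is symmetric, then $\|Y\|_r\le\|Y\|_1$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $p$, $K$ or the unknown parameters. The letter $c$ denotes a positive constant that may change between occurrences.

Class $i$ has distribution $N_p(\mu_i,\Sigma)$, density $f_i$ and prior probability $1/K$. The training sample $\mathbf X$ contains $n/K\ge2$ observations from each class. Put $\delta_{ji}=\mu_j-\mu_i$. Fix $c_0>1$, $c_1>0$, $0\le g<1$ and, except in Theorem 3.3, $0<h<1$.

**Condition 1.** All eigenvalues of $\Sigma$ lie in $[1/c_0,c_0]$, and $[\Sigma]_h\le C$.

**Condition 2.** For all $i\ne j$,
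$$c_1\le\delta_{ji}^{\rm T}\Sigma^{-1}\delta_{ji}\le M,\qquad \sum_{k=1}^p|\delta_{ji}^k|^{2g}\le M.$$

These are the regularity conditions and sparsity measures of Luo and Qi (2015, Section 5). We assume $C>c_0^{-h}$, since otherwise no matrix other than $I/c_0$ is allowed. We also assume $M\ge c_2\log K$, where $c_2$ is a sufficiently large constant depending only on $c_0$ and $c_1$. This leaves room for $K$ distinguishable classes.

Let $\Theta$ be the set of parameters satisfying both conditions. Let $R_T(\mathbf X)$ be the conditional misclassification rate of a rule $T$, and let $R_{OPT}$ be the Bayes error. The rule is asymptotically optimal if $R_T(\mathbf X)/R_{OPT}\to1$ in probability. We study
$$\mathcal R_n=\inf_T\sup_\Theta E\left[\frac{R_T(\mathbf X)}{R_{OPT}}-1\right],$$
where the infimum is over all rules, linear or not.

**Definition 1.** Let $\mathcal U(C)$ be the set of symmetric matrices, of all orders, that satisfy Condition 1. Its *critical index* is
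$$r_*=r_*(C)=\inf\Big\{r\in[1,2]:\ \sup_{\Sigma\in\mathcal U(C)}\|\Sigma^{-1}\|_r<\infty\Big\}.$$

The index depends only on $h$, $c_0$ and $C$. By the Riesz–Thorin theorem, the supremum is finite for every $r\in(r_*,2]$.

We use the thresholding map $H_\lambda(y)=y\,1(|y|>2\lambda)$, applied entrywise. Considering the two cases gives
$$|y-x|\le\lambda\quad\Longrightarrow\quad |H_\lambda(y)-x|\le\min(|x|,3\lambda).\tag{2.1}$$
Suppose that $S$ is the second moment matrix of at least a fixed multiple of $n$ independent $N_p(0,\Sigma)$ vectors. For fixed unit vectors $u,v$, Bernstein's inequality gives
$$P\{|u^{\rm T}(S-\Sigma)v|>y\}\le2e^{-cny^2},\qquad 0<y\le1.\tag{2.2}$$

## 3. Lower bounds and convergence rates

We first describe the critical index.

**Theorem 3.1.** *For fixed $h$ and $c_0$, the function $r_*(C)$ is continuous and nondecreasing on $(c_0^{-h},\infty)$. It equals $1$ for $C<2c_0^{-h}$ and is always less than $2$. As $C\to\infty$,*
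$$\frac2{r_*(C)}-1\sim\frac{2-h}{\log C}\,\log\frac{c_0+1}{c_0-1}.\tag{3.1}$$

Our main theorem shows that this index determines the statistical rate.

**Theorem 3.2.** *Let $C$ be fixed. Suppose that $p\ge n$, $\log p=n^{o(1)}$, $2\le K=n^{\kappa+o(1)}$ with $0\le\kappa<1$, and $c_2\log K\le M=O(\log n)$. Then*
$$\mathcal R_n=n^{-\min\{(1-\kappa)(1-g),\ \gamma\}+o(1)},\qquad \gamma=1-h\max\Big\{\frac12,\ 2-\frac2{r_*}\Big\}.\tag{3.2}$$

**Remark 1.**

1. There is a phase transition at $r_*=4/3$. Up to this point $\gamma=1-h/2$. Beyond it, $\gamma$ falls continuously toward $1-h$ without reaching it. By (3.1), $\gamma$ also depends on $c_0$ when $C$ is large.
2. The transition occurs at moderate constants. For $h=1/2$ and $c_0=3$, we have $\gamma=3/4$ at $C=1.1$. At $C=9$, the matrix in the proof of Lemma A.1 with $b=17$ gives $1/r_*\le1/2+\log2/\log17<3/4$, so $\gamma<3/4$.
3. The lower bound $n^{-\gamma+o(1)}$ holds even if the class means are known. All lower bounds in this section hold with probability bounded away from zero, so they also limit statements of the form $O_p(\cdot)$.

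The exponent can be explained as follows. A row of $\Sigma$ can contain $k\asymp n^{h/2}$ entries of size $n^{-1/2}$, too small to be located. Their effect depends on how widely the discriminant direction is spread. On $N$ coordinates, $\Sigma^{-1}e_1$ can have $l_1$ norm about $N^{1-1/r_*}$. For $N\le k^2$, the small entries then cause an error of about $(k/n)N^{3/2-2/r_*}$. This is largest at bounded $N$ if $r_*<4/3$, and at $N=k^2$ if $r_*>4/3$.

We next let the radius grow.

**Theorem 3.3.** *Let $0\le h<1$, and let $K$ and $M\ge c_2\log K$ be fixed. Suppose that $p\ge n^2$, $\log p=o(n)$ and $C=C_n\ge2$. Then $\mathcal R_n\to0$ if and only if*
$$C_n\left(\sqrt{\frac{\log n}{n}}+\frac{\log p}{n}\right)^{1-h}\to0.\tag{3.3}$$

**Remark 2.**

1. Here $R_{OPT}$ is bounded below. Thus (3.3) is equivalent to the existence of a rule that is asymptotically optimal along every sequence of parameters in $\Theta$.
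2. If $p$ is polynomial in $n$, then (3.3) is equivalent to $d_n\to0$. That assumption then cannot be weakened for any rule, even with known means.
3. If $\log p/\log n\to\infty$, then (3.3) is strictly weaker than $d_n\to0$. For $h=0$ it reads $n\gg C_n^2\log n+C_n\log p$, in place of $n\gg C_n^2\log p$.

## 4. Sparse LDA by thresholding

For two classes, the rule $T_{SLDA}$ of Shao et al. (2011) and Luo and Qi (2015) is linear with direction $\widetilde\Sigma^{-1}\widetilde\delta$. Here $\widetilde\Sigma$ is the thresholded pooled covariance matrix and $\widetilde\delta$ is the thresholded difference of the sample means. If $\widetilde\Sigma$ is singular, we use its Moore–Penrose inverse.

**Theorem 4.1.** *Suppose that the assumptions of Theorem 3.2 hold, $K=2$ and $1<s<r_*$. Let both thresholds be nonrandom and at least $A\sqrt{\log p/n}$, where $A$ is a sufficiently large constant. There is a sequence of parameters in $\Theta$ along which, with probability tending to one,*
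$$\frac{R_{SLDA}(\mathbf X)}{R_{OPT}}-1\gtrsim n^{-1+h(3/2-1/s)}.$$

For $1<r<2$ we have $3/2-1/r>\max\{1/2,\,2-2/r\}$. Hence $T_{SLDA}$ with these thresholds misses the minimax rate by a power of $n$ whenever $r_*>1$ and $g<h(3/2-1/r_*)$.

## 5. Corrected thresholding rule

The loss in Theorem 4.1 comes from entries of $\Sigma$ that are individually invisible but have a visible joint effect on a given vector. We estimate that effect directly.

Split class 1 into two nearly equal parts, with sample means $\bar x_1$ and $\bar x_1'$. Let $\bar x_j$ be the sample mean of class $j\ge2$. Orthonormal contrasts within these $K+1$ groups give $n-K-1$ independent $N_p(0,\Sigma)$ vectors, independent of the means. Put $J=\lceil2/(1-h)\rceil$. Divide these vectors into $J+1$ nearly equal batches, with second moment matrices $S_0,\dots,S_J$. For $\lambda=A\sqrt{\log p/n}$, let
$$\widetilde\Sigma=H_\lambda(S_0),\qquad\widetilde\delta_j=H_{\lambda\sqrt K}(\bar x_j-\bar x_1).$$

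Given $v\in\mathbb R^p$, rank its coordinates by decreasing modulus. For $s\ge0$, let $v^{(s)}$ keep the coordinates with ranks in $[2^s,2^{s+1})$ and set the others to zero. Define
$$\Psi_i(v)=\sum_{s\ge0}H_{\lambda\|v^{(s)}\|_2}\big((S_i-\widetilde\Sigma)v^{(s)}\big).$$
This estimates $(\Sigma-\widetilde\Sigma)v$, using a smaller threshold for blocks of smaller norm. Set
$$v_{j,0}=\widetilde\Sigma^{-1}\widetilde\delta_j,\qquad v_{j,i}=-\widetilde\Sigma^{-1}\Psi_i(v_{j,i-1}),\qquad\widehat\beta_j=\sum_{i=0}^Jv_{j,i},$$
with $\widehat\beta_j=0$ if $\widetilde\Sigma$ is singular. The rule $T_{COR}$ chooses a class maximizing
$$\widehat\ell_j(x)=\widehat\beta_j^{\rm T}\big(x-\bar x_1'-\widetilde\delta_j/2\big).\tag{5.1}$$

**Theorem 5.1.** *Under the assumptions of Theorem 3.2, if $A$ is a sufficiently large constant, then*
$$\sup_\Theta E\left[\frac{R_{COR}(\mathbf X)}{R_{OPT}}-1\right]\le n^{o(1)}\big\{(K/n)^{1-g}+n^{-\gamma}\big\}.$$

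The rule is linear, is computable in polynomial time, and does not use $C$, $g$ or $r_*$.

## 6. Discussion

Under the assumptions of Theorem 3.2, the cost of a sparse covariance matrix in classification is governed by the $l_r$ behavior of its inverse. The operator norm rate overstates this cost for every fixed radius. In the setting of Theorem 3.3 with polynomial dimension, it nevertheless gives the correct boundary for asymptotic optimality.

We have not found a closed form for $r_*$ at intermediate $C$, or the $n^{o(1)}$ factor in (3.2). Theorem 3.3 is restricted to fixed $K$ and $M$. The finite sample performance of $T_{COR}$ has not been studied.

## Appendix A: Proofs of theorems

### A.1 Proof of Theorem 3.1

We use two classical results.

*Interpolation* (Stein and Weiss, 1971, Chapter V). Let $1<r<r'<2$. Suppose that $\|Y\|\le B$ and that, for every index set $D$ and every $t>0$,
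$$\#\{l:|(Y1_D)_l|\ge t\}\le(B/t)^r|D|.\tag{A.1}$$
Then $\|Y\|_{r'}\le c(r,r')B$.

*V. A. Markov's inequality* (Rivlin, 1990). A real polynomial $P$ of degree at most $m$ satisfies
$$|P^{(j)}(0)|\le\frac{(2m^2/y)^j}{j!}\max_{[0,y]}|P|.\tag{A.2}$$

Fix $a\in(1/c_0,c_0)$ with $ac_0^{1-h}<C$. Then $a^h<C$. If $\Sigma$ has eigenvalues in $[1/c_0,c_0]$, concavity of $x^h$ gives
$$[(1-z)\Sigma+zaI]_h\le(1-hz)[\Sigma]_h+hz\,ac_0^{1-h},\qquad0\le z\le1.\tag{A.3}$$

**Lemma A.1.** *Let $\bar c>1$ and $\rho=(\bar c-1)/(\bar c+1)$, and let $b\ge2$ and $L\ge1$ be integers. There is a symmetric matrix $G$ of order at most $2b^L$, with eigenvalues in $[1/\bar c,\bar c]$ and $[G]_h\le3\bar c^{\,h}b^{1-h/2}$, such that $b^L$ entries of $G^{-1}e_1$ are at least $\bar c^{-2}\rho^Lb^{-L/2}$. This includes $h=0$.*

*Proof.* Let $Z$ be the adjacency matrix of the rooted $b$-ary tree of depth $L$, with the root listed first. The map from parents to children has norm $\sqrt b$, so $\|Z\|\le2\sqrt b$. Put
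$$d_0=(\bar c+1/\bar c)/2,\qquad d_1=(\bar c-1/\bar c)/4,\qquad G=d_0I-d_1b^{-1/2}Z.$$
The eigenvalue bound follows, and $[G]_h\le d_0^h+(b+1)(d_1/\sqrt b)^h\le 3\bar c^{\,h}b^{1-h/2}$.

On the normalized indicators of the $L+1$ levels, $G$ acts as a tridiagonal matrix with entries $d_0$ and $-d_1$. Its determinant is $x_+^{L+2}-x_-^{L+2}$, where $x_\pm=(d_0\pm1)/2$. The corner entry of its inverse is therefore at least $d_1^L/x_+^{L+2}$. Finally, $d_1/x_+=\rho$ and $x_+\le\bar c$. ∎

**Lemma A.2 (amplification).** *Let $1<s<r_*(C)$. There is $\varepsilon>0$ such that, for every large $N$, some symmetric matrix $\Sigma_0$ of order $N$ satisfies*
$$\|\Sigma_0^{-1}e_1\|_1\gtrsim N^{1-1/s},\qquad[\Sigma_0\oplus a]_h\le C-\varepsilon,$$
*and the eigenvalues of $\Sigma_0\oplus a$ lie in $[1/c_0+\varepsilon,c_0-\varepsilon]$.*

*Proof. Step 1: a building block.* Fix $r\in(s,r_*)$. By interpolation, (A.1) cannot hold with one $B$ for the inverses of all matrices in $\mathcal U(C)$. So for arbitrarily large $B$ there are $G\in\mathcal U(C)$, a set $D$ and $t'>0$ such that $w=G^{-1}1_D$ has $x|D|$ entries of modulus at least $t'$, where $t'>Bx^{-1/r}$.

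The $l_2$ bound gives $xt'^2\le c_0^2$. Thus $x^{1/r-1/2}>B/c_0$, and $b=\lfloor x\rfloor$ can be made arbitrarily large. For large $B$, at least $b|D|$ entries of $w$ have modulus at least $t=b^{-1/r}$.

Divide $b|D|$ of these entries into $b$ sets, and match each set bijectively with $D$. Giving coordinate $l$ the weight $t/w_l$ produces matrices $V_1,\dots,V_b$ with $V_iw=t1_D$.

*Step 2: joining the blocks.* Place a copy of $G$ at each vertex of the $b$-ary tree of depth $L$, and let $\mathbf G$ be their direct sum. Let $V$ map the block of each vertex to that of its $i$th child by $V_i$. Each row and column of $V$ has at most one nonzero entry, of modulus at most one. Fix an integer $q>1/h$ and put
$$\Sigma(z)=(1-z)\mathbf G+zaI-z^q(V+V^{\rm T}).$$
For $z\ge0$, the last term changes the eigenvalues by at most $2z^q$ and adds at most $2z^{qh}$ to $[\cdot]_h$. By (A.3), there are $z_0,\varepsilon_0>0$, depending only on $h,c_0,C$, such that:

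- For $0\le z\le z_0$, the eigenvalues of $\Sigma(z)$ lie in $[1/c_0+\varepsilon_0z,c_0-\varepsilon_0z]$, and $[\Sigma(z)]_h\le C-\varepsilon_0z$.
- For complex $|z|\le z_0$, we have $\|\Sigma(z)^{-1}\|\le2c_0$.

Let $v$ equal $1_D$ in the root block and zero elsewhere. Choose $l_0$ with $|w_{l_0}|\ge t$. Let $F(z)$ be the average, over the $b^L$ leaf blocks, of coordinate $l_0$ of $\Sigma(z)^{-1}v$. On $|z|\le z_0$, the function $F$ is analytic and bounded by $B_1=2c_0|D|^{1/2}$.

Expand the inverse in powers of $z^q(V+V^{\rm T})$. Reaching a leaf takes at least $L$ factors. With exactly $L$ factors, each must be $V$. Since $G^{-1}V_iw=tw$,
$$F(z)=t^Lw_{l_0}z^{qL}+O(z^{qL+1}).$$

*Step 3: excluding cancellation.* Put $j=qL$ and $\ell=\lceil\log_2b\rceil$. Let $P$ be the Taylor polynomial of $F$ of degree $j\ell$. On $[0,z_0/2]$, Cauchy's estimates give $|F-P|\le B_12^{-j\ell}\le B_1b^{-2L}$. By (A.2) and $j!\ge(j/e)^j$,
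$$\max_{[0,z_0/2]}|F|\ge t^{L+1}\Big(\frac{z_0}{4e^2\ell^2}\Big)^{qL}-B_1b^{-2L}.$$
Fix the building block with $b$ so large that $t\{z_0/(4e^2\ell^2)\}^q\ge b^{-1/s}$. This is possible because $s<r$. For every large $L$, some $z\in[0,z_0/2]$ then satisfies $|F(z)|\ge(t/2)b^{-L/s}$.

The Schwarz lemma gives $|F(z)|\le B_1(z/z_0)^{qL}$. Hence this $z$ is at least $z_0/b$ for large $L$, which provides an $\varepsilon$ independent of $L$. Moreover,
$$\|\Sigma(z)^{-1}v\|_1\ge(t/2)b^{L(1-1/s)}.$$
Some column of $\Sigma(z)^{-1}$ has at least $1/|D|$ of this norm, and we relabel it as the first. The order of $\Sigma(z)$ is at most a constant times $b^L$. Given $N$, take the largest $L$ that fits and pad with $aI$, decreasing $\varepsilon$ if necessary. ∎

We now prove the theorem. Monotonicity is immediate. If $C<2c_0^{-h}$, the off-diagonal absolute row sums are at most $(C-c_0^{-h})^{1/h}<1/c_0$. Uniform diagonal dominance gives $r_*=1$.

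*Continuity.* Let $1<s<r_*(C)$. The matrices of Lemma A.2 belong to $\mathcal U(C-\varepsilon)$, and Hölder's inequality gives $\|\Sigma_0^{-1}e_1\|_r\gtrsim N^{1/r-1/s}$. Hence $r_*(C-\varepsilon)\ge s$, which proves left continuity.

Next let $r_*(C)<r\le2$ and $\Sigma\in\mathcal U(C+\varepsilon)$, with $\varepsilon$ small. By (A.3), $(1-z)\Sigma+zaI\in\mathcal U(C)$ for some $z=O(\varepsilon)$. This matrix differs from $\Sigma$ by $O(\varepsilon)$ in $\|\cdot\|_1$. A Neumann series bounds $\|\Sigma^{-1}\|_r$ uniformly, which proves right continuity.

*Asymptotics.* Use the notation of Lemma A.1 with $\bar c=c_0$. For large $C$, take $b=\lfloor(C/(3c_0^h))^{2/(2-h)}\rfloor$. Then $\|G^{-1}e_1\|_r\ge c_0^{-2}(\rho b^{1/r-1/2})^L$, so
$$2/r_*-1\le2\log(1/\rho)/\log b.\tag{A.4}$$

Conversely, let $\Sigma\in\mathcal U(C)$ and $Y=(d_0I-\Sigma)/(2d_1)$, so that $\|Y\|\le1$. The generating function of the Chebyshev polynomials gives
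$$\Sigma^{-1}=I+2\sum_{m\ge1}\rho^mT_m(Y).$$
The functional $[\cdot]_h$ is subadditive and submultiplicative. The recursion $T_{m+1}=2YT_m-T_{m-1}$ therefore gives $[T_m(Y)]_h\le B_2^m$, where $B_2=1+(d_0^h+C)/d_1^h$.

Thus $y=T_m(Y)1_D$ satisfies $\sum|y_l|^h\le B_2^m|D|$ and $\sum y_l^2\le|D|$. By Hölder's inequality,
$$\|y\|_r\le B_2^{m(2/r-1)/(2-h)}|D|^{1/r}.$$
Whenever the resulting geometric series converges, (A.1) holds uniformly for $\Sigma^{-1}$. By interpolation,
$$2/r_*-1\ge\min\{1,\ (2-h)\log(1/\rho)/\log B_2\}.$$
This proves $r_*<2$ and, together with (A.4), proves (3.1). ∎

### A.2 Proof of Theorem 3.2

The upper bound is Theorem 5.1, proved in Section A.5. For the lower bound, call a quantity $s^2$ *unavoidable* if, for a constant $c>0$, every rule satisfies
$$\sup_\Theta P\{R_T(\mathbf X)/R_{OPT}-1\ge cs^2\}\ge c.$$
This implies $\mathcal R_n\gtrsim s^2$. Lemmas A.3 and A.4 allow $h=0$ and any $a\in[1/c_0,c_0]$ with $a^h\le C$.

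Write an observation as $x=(x_1,u,x'')$, where $x''$ consists of the last $K-2$ coordinates. We use the following submodel.

- The covariance is $\Sigma'\oplus aI_{K-2}$, with $\Sigma'\in\mathcal U(C)$.
- We take $\mu_1=0$ and $\mu_2=(\delta,0)$. Here $\delta=\tau e_1+\delta'$, where $\tau^2=c_0c_1$, $\delta'_1=0$, $\|\delta'\|_2\le1$ and $\sum_k|\delta_k'|^{2g}\le1$.
- The other means are $L_0$ times the last $K-2$ coordinate vectors, where $L_0^2=c_0\max(16\log K,c_1)$.

Condition 2 holds if $c_2$ is large enough. A union bound over pairs gives
$$R_{OPT}\le K^{-1}\{1+K^2e^{-L_0^2/(8c_0)}\}\le2/K.$$
For $\theta=(\delta,\Sigma')$, write
$$\log(f_2/f_1)=\beta\,\{x_1-\varphi(u)\},\qquad\beta=e_1^{\rm T}\Sigma'^{-1}\delta.$$
Let $\nu(u)$ be the conditional mean of $x_1$ given $u$ in class 1.

**Lemma A.3.** *Give $\theta$ a finitely supported prior, and let $u$ come from a new observation of class 1. Suppose that there are a constant $B$, a number $0<s\le1$ and a nonrandom function $\varphi_0$ such that, for every $\theta$,*
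$$\beta\ge1/B,\qquad|\nu-\varphi_0|\le|\varphi-\varphi_0|+B,\qquad E_\theta\{\varphi(u)-\varphi_0(u)\}^4\le Bs^4.$$
*If $E\operatorname{Var}\{\varphi(u)\mid\mathbf X,u\}\ge s^2/B$, then $s^2$ is unavoidable.*

*Proof.* Let $\mathcal H$ be the event that all coordinates of $x''$ are at most $L_0/2$. In class 1 it has probability at least $1/2$. On $\mathcal H$ we have $f_j\le f_1$ for $j\ge3$. Hence, on $\mathcal H$,
$$\max_if_i-f_{T(x)}\ge f_1\,(1-e^{-\beta|x_1-\varphi|})\,1\{1(T=2)\ne1(x_1>\varphi)\}.$$
For fixed $(\mathbf X,u,x'')$, let $\mathcal L(\theta)$ be the integral of the factor multiplying $f_1$ against the class 1 conditional density of $x_1$. Then
$$K(R_T-R_{OPT})\ge E\{1_{\mathcal H}\mathcal L(\theta)\mid\theta,\mathbf X\}.$$

Let $\theta'$ be a conditionally independent copy of $\theta$ given $(\mathbf X,u)$, with boundary $\varphi'$. Let $\mathcal E$ be the event that $|\varphi-\varphi_0|\le A_0$ and $|\varphi'-\varphi_0|\le A_0$, and that the relative excess error of $T$ is below $c's^2$ under both parameters.

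On $\mathcal E$, both conditional densities of $x_1$ are bounded below between $\varphi$ and $\varphi'$, because their variances lie in $[1/c_0,c_0]$. At each point of this interval, $T$ disagrees with one of the two boundaries. Therefore
$$\mathcal L(\theta)+\mathcal L(\theta')\ge c(A_0)(\varphi-\varphi')^2\quad\text{on }\mathcal E.$$
Exchangeability, independence of $x''$ and $R_{OPT}\le2/K$ give
$$2c's^2\ge\tfrac14c(A_0)\,E\{(\varphi-\varphi')^21_{\mathcal E}\}.\tag{A.5}$$

Suppose that, for every $\theta$, the relative excess error reaches $c's^2$ with probability less than $c'$. Then $P(\mathcal E^c)\le2c'+2B/A_0^4$. We also have $E(\varphi-\varphi')^2\ge2s^2/B$ and $E(\varphi-\varphi')^4\le16Bs^4$. For $A_0$ large and $c'$ small, the Cauchy–Schwarz inequality shows that the expectation in (A.5) is at least $s^2/B$. Decreasing $c'$ further gives a contradiction. ∎

We will use a standard testing bound. Let $\omega$ be a fair bit, and suppose that the two conditional laws of the data have $\chi^2$ divergence at most one. Their total variation distance is then at most $1/2$, so
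$$E\operatorname{Var}(\omega\mid\text{data})\ge1/8.\tag{A.6}$$

**Lemma A.4.** *Let $\Sigma_0$ have order $p_0$, and let the eigenvalues of $\Sigma_0\oplus a$ lie in $[1/c_0+\varepsilon,c_0-\varepsilon]$. Suppose that $N$ entries of $w=\Sigma_0^{-1}e_1$ have modulus at least $t>0$. Let $\alpha>0$, and let $k,m,Q$ be positive integers with $m\le\min(k,N/2)$. Assume that*
$$[\Sigma_0\oplus a]_h+k\alpha^h\le C,\qquad k\alpha\le\eta,\qquad p_0+QNk/m+K\le p,$$
*where $\eta=\eta(c_0,\varepsilon)>0$ is sufficiently small, and that*
$$\Big\{1+\frac{2m}N(e^\Lambda-1)\Big\}^m\le1+Q,\qquad\Lambda=32c_0^2n\alpha^2.\tag{A.7}$$
*Then $Nt^2km\alpha^2$ is unavoidable.*

*Proof. Step 1: the prior.* Let $D$ index the $N$ entries, and put $R=\lfloor Nk/(2m)\rfloor$. Reserve $R$ groups of $Q$ new coordinates. Choose the following independently:

- fair bits $\omega_1,\dots,\omega_R$;
- a uniform coordinate $i_l$ in each group $l$;
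- a uniform tuple $(D_1,\dots,D_R)$ of $m$-subsets of $D$, subject to each element lying in at most $k$ of them.

Any $R-1$ of the subsets saturate at most $N/2$ elements. Thus such tuples exist. Given the other subsets, $D_l$ is a uniform $m$-subset of a set of size at least $N/2$.

Set $W_{i_l,j}=\omega_l\alpha t/w_j$ for $j\in D_l$, and set all other entries of $W$ to zero. Take
$$\delta=\tau e_1,\qquad\Sigma'=\begin{pmatrix}\Sigma_0&W^{\rm T}\\W&aI\end{pmatrix}.$$
Each row and column of $W$ has at most $k$ nonzero entries, of modulus at most $\alpha$. Hence $\|W\|\le\eta$ and $\Sigma'\in\mathcal U(C)$. Moreover,
$$Ww=m\alpha t\sum_l\omega_le_{i_l}.$$
Put $s=m\alpha t\sqrt R$. Then $\|Ww\|_2\le s$ and $s^2\asymp Nt^2km\alpha^2$. Since $Nt^2\le c_0^2$, we have $s\le c_0\eta\le1$.

*Step 2: the boundary.* Let $\xi=\Sigma'^{-1}e_1$. With remainders measured in $l_2$,
$$\xi=(w,0)-\Sigma'^{-1}(0,Ww)=(w,-Ww/a)+O(\eta s).$$
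Both $\xi_1$ and $w_1$ lie in $[1/c_0,c_0]$. Write the subscript $-1$ for deletion of the first coordinate, and put $b=-\xi_{-1}/\xi_1$ and $b_0=-(w_{-1},0)/w_1$. Then $\beta=\tau\xi_1$, $\nu(u)=b^{\rm T}u$ and $\varphi(u)=\tau/2+b^{\rm T}u$. Also,
$$b-b_0=(0,Ww)/(aw_1)+O(\eta s).\tag{A.8}$$
With $\varphi_0(u)=\tau/2+b_0^{\rm T}u$, the three displayed hypotheses of Lemma A.3 hold. It remains to bound the conditional variance.

*Step 3: separating the new observation from the parameter.* Put $\sigma^2=1/(2c_0)$, and omit the last $K-2$ coordinates, which carry no information about $\theta$. Represent each centered training observation, and the new observation, as an independent sum $y+\zeta$, where
$$\operatorname{Cov}(y)=\begin{pmatrix}\sigma^2I&W^{\rm T}\\W&\sigma^2I\end{pmatrix},\qquad\operatorname{Cov}(\zeta)=(\Sigma_0\oplus aI)-\sigma^2I\succeq\sigma^2I.$$
Revealing both normal summands can only decrease the expected conditional variance. The posterior then depends only on the collection $\mathbf Y$ of the $n+1$ vectors $y$. Averaging over the $\zeta$ of the new observation gives
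$$E\operatorname{Var}(b^{\rm T}u\mid\mathbf X,u)\ge\sigma^2E\|b-E(b\mid\mathbf Y)\|_2^2.\tag{A.9}$$

*Step 4: testing one bit.* Condition on the parameters of all groups other than $l$. Let $\Gamma$ be the covariance of the coordinates of $y$ outside group $l$. It does not depend on $\omega_l$, and diagonal dominance gives $\|\Gamma^{-1}\|_1\le4c_0$.

For centered normal densities $g_0,g_1,g_2$ with covariances $I,I+\Delta,I+\Delta'$, where $\|\Delta\|,\|\Delta'\|<1$, direct integration gives
$$\int g_1g_2/g_0=\det(I-\Delta\Delta')^{-1/2}.$$
Whiten by the covariance under $\omega_l=0$. Apply this identity to two independent choices $(i_l,D_l)$ and $(i_l',D_l')$ under $\omega_l=1$, whose nonzero rows are $v$ and $v'$. If $i_l\ne i_l'$, then $\Delta\Delta'$ is nilpotent and the integral is one. If $i_l=i_l'$, the integral is $(1-\psi)^{-1}$, where $\psi=v^{\rm T}\Gamma^{-1}v'/\sigma^2$.

Put $\pi_j=(4c_0)^{-1}\sum_{j'\in D_l'}|(\Gamma^{-1})_{jj'}|$. Then $0\le\pi_j\le1$, $\sum_j\pi_j\le m$ and
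$$|\psi|\le8c_0^2\alpha^2\sum_{j\in D_l}\pi_j\le\tfrac12 .$$
Thus $(1-\psi)^{-(n+1)}\le\exp(\Lambda\sum_{j\in D_l}\pi_j)$. By Maclaurin's inequality, the mean of a product over a uniform $m$-subset is at most the $m$th power of the mean factor. Since $e^{\Lambda\pi_j}\le1+\pi_j(e^\Lambda-1)$, condition (A.7) yields
$$\chi^2\le\frac1Q\Big[\Big\{1+\frac{2m}N(e^\Lambda-1)\Big\}^m-1\Big]\le1.$$

By (A.6), $E\operatorname{Var}(\omega_l\mid\mathbf Y)\ge1/8$. The norm of any estimate of $\omega_le_{i_l}$ estimates $\omega_l$ with no larger error. Summing over groups gives
$$E\|Ww-E(Ww\mid\mathbf Y)\|_2^2\ge s^2/8.$$
For small $\eta$, (A.8) now shows that the right side of (A.9) is at least $cs^2$. Lemma A.3 applies. ∎

*The covariance term.* Let $a$ be as in Section A.1. Suppose that $\Sigma_0\oplus a$ satisfies the eigenvalue and sparsity bounds of Lemma A.2 for a fixed $\varepsilon$. Take
$$\alpha^2=\frac1{100c_0^2n},\qquad k=\lfloor\varepsilon\alpha^{-h}\rfloor\asymp n^{h/2},\qquad m=\lfloor\sqrt{N/2}\rfloor,\qquad Q=1.$$
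If $2\le N\le p_0\le k^2$, the hypotheses of Lemma A.4 hold for large $n$. Indeed, the left side of (A.7) is at most $\exp(e^{0.32}-1)<2$, and the dimension used is $O(k^2)+K=o(n)$. Hence the quantity
$$\frac{k\,(Nt)^2}{n\sqrt N}\tag{A.10}$$
is unavoidable.

First take a fixed $2\times2$ matrix $\Sigma_0$ with diagonal $a$ and a small nonzero off-diagonal entry. Then (A.10) is of order $n^{-1+h/2}$.

If $r_*>1$, fix $s\in(1,r_*)$ and take the matrix of order $k^2$ from Lemma A.2. By the bound on the harmonic sum, there is an $N$ for which the $N$th largest modulus $t$ in $w$ satisfies
$$Nt\ge\frac{\|w\|_1}{1+\log k^2}\gtrsim\frac{k^{2-2/s}}{\log n}.$$
Since $Nt\le c_0\sqrt N$, we have $N\ge2$ for large $n$. Since $\sqrt N\le k$, the quantity (A.10) is at least $cn^{-1+h(2-2/s)}/\log^2n$. Letting $s\uparrow r_*$ and combining the two constructions gives $\mathcal R_n\ge n^{-\gamma+o(1)}$.

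*The mean term.* Take $\Sigma'=aI$ and $\delta'=\alpha\sum_{l=1}^R\omega_le_{l+1}$, with independent fair bits. Here $\alpha^2=K/(4c_0n)$ and $R=\lfloor\alpha^{-2g}\rfloor=o(n)$. Put $s^2=R\alpha^2\asymp(K/n)^{1-g}$. Then $\nu=0$, $\beta=\tau/a$ and
$$\varphi(u)=\frac\tau2+\frac1\tau\sum_{l=1}^R\omega_l\Big(\frac{\alpha^2}2-\alpha u_l\Big).$$
For each bit, $\chi^2=\exp\{n\alpha^2/(Ka)\}-1\le1$. The vector $u$ is independent of $(\omega,\mathbf X)$, so (A.6) gives $E\operatorname{Var}(\varphi\mid\mathbf X,u)\ge as^2/(8\tau^2)$. Lemma A.3 with $\varphi_0=\tau/2$ shows that $(K/n)^{1-g}$ is unavoidable. ∎

### A.3 Proof of Theorem 3.3

Put $\nu_n=\max\{\sqrt{\log n/n},\ \log p/n\}$, which tends to zero.

*Necessity.* Suppose that $C_n\nu_n^{1-h}$ is bounded away from zero along a subsequence. Choose a small constant $\eta_1$ and then a small constant $\eta_2$. Put
$$\alpha=\eta_1\nu_n,\qquad k=m=\lfloor\eta_2/\alpha\rfloor,\qquad Q=\lfloor p^{1/5}\rfloor,\qquad a=1.$$
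Fix an integer $L>3/(1-h)$. Let $\Sigma_0$ be the matrix of Lemma A.1 with $\bar c=(1+c_0)/2$ and $b=\lceil k^{3/L}\rceil$. Then $N=b^L\asymp k^3$ and $Nt^2\gtrsim1$.

We check the hypotheses of Lemma A.4. We have $[\Sigma_0\oplus1]_h=O(b)=o(k^{1-h})=o(C_n)$. Also, $k\alpha^h\le\eta_2\alpha^{h-1}\le C_n/2$ for small $\eta_2$. The dimension used is $O(p^{1/5}n^{3/2})=o(p)$. There are two cases for (A.7).

- If $\nu_n=\sqrt{\log n/n}$, then $e^\Lambda\le n^{1/4}$ for small $\eta_1$. The left side is at most $\exp(2n^{1/4}/k)$, which tends to one.
- If $\nu_n=\log p/n$, the left side is at most $e^{\Lambda m}\le p^{32c_0^2\eta_1\eta_2}\le1+Q$.

Therefore $\mathcal R_n\gtrsim(k\alpha)^2\gtrsim1$ along the subsequence.

For sufficiency we need a bound that converts errors in scores into excess error. Let $\beta_j=\Sigma^{-1}\delta_{j1}$ and
$$\ell_j(x)=\log\{f_j(x)/f_1(x)\}=\beta_j^{\rm T}(x-\mu_1-\delta_{j1}/2).$$
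Let $P_i$ be the law of a new observation from class $i$.

**Lemma A.5.** *Suppose that Condition 2 holds and that $T$ maximizes scores $\widehat\ell_j$. There is $B$, depending only on $c_1$, such that for $0<t\le1$,*
$$R_T-R_{OPT}\le Bt^2R_{OPT}+\max_iP_i\Big(\max_j|\widehat\ell_j-\ell_j|>t\Big).$$

*Proof.* Put $G_i(v)=P_i\{\max_{j\ne i}(\ell_j-\ell_i)\ge-v\}$, so that $R_{OPT}=K^{-1}\sum_iG_i(0)$. Consider a point where class $i$ is optimal and all score errors are at most $t$. There $f_i-f_T\le2tf_i$, and the difference vanishes unless another true score is within $2t$ of $\ell_i$. Such points contribute at most
$$\frac{2t}K\sum_i\{G_i(2t)-G_i(0)\}$$
to the excess error. The other points contribute at most the last term in the lemma. By Gronwall's inequality, it suffices to prove $G_i'(v)\lesssim G_i(v)$ for almost every $v\ge0$.

Let $a_j=\Sigma^{-1/2}\delta_{ji}$. Then $1-G_i(v)$ is the standard normal measure of the polyhedron
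$$\{z:a_j^{\rm T}z<\|a_j\|_2^2/2-v\text{ for all }j\ne i\}.$$
The function $G_i$ is Lipschitz. For almost every $v$, we have $G_i'(v)=\sum_js_j/\|a_j\|_2$, where $s_j$ is the integral of the normal density over facet $j$.

The outward normal half-cylinders over the relative interiors of the facets lie outside the polyhedron. They are disjoint, by uniqueness of the nearest point in a closed convex set. The $j$th has measure at least
$$s_j\int_0^\infty e^{-y\|a_j\|_2/2-y^2/2}\,dy\ge e^{-1/2-1/(2c_1)}\frac{s_j}{\|a_j\|_2}.$$
Summing over $j$ proves the claim. ∎

For scores of the form (5.1),
$$\widehat\ell_j-\ell_j=(\widehat\beta_j-\beta_j)^{\rm T}(x-\mu_1-\delta_{j1}/2)-\widehat\beta_j^{\rm T}(\bar x_1'-\mu_1)-\tfrac12\widehat\beta_j^{\rm T}(\widetilde\delta_j-\delta_{j1}).\tag{A.11}$$

*Sufficiency.* We first screen down to polynomially many variables. Split class 1 as in Section 5, and let $S$ be the second moment matrix of all the contrasts. Fix an integer $L$ and a large constant $A=A(L)$. Put
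$$\lambda=A\sqrt{\log p/n},\qquad\lambda'=A\sqrt{\log n/n},\qquad m=\lceil\log p/\log n\rceil.$$
Let $|y|_{(m)}$ be the $l_2$ norm of the $m$ entries of $y$ that are largest in modulus, or of all entries if there are fewer.

Let $\widetilde\delta_j=H_\lambda(\bar x_j-\bar x_1)$, and let $V_0$ be the union of their supports. Let $U_0$ be the set of coordinates at which some $\delta_{j1}$ exceeds $\lambda$ in modulus. Define
$$V_{i+1}=V_i\cup\{l:|S_{l,V_i}|_{(m)}>2\lambda\},\qquad U_{i+1}=U_i\cup\{l:\|\Sigma_{l,U_i}\|_2>\lambda\}.$$
The sets $U_i$ are nonrandom. We have $|U_0|\le Kc_0M/\lambda^2$ and $|U_{i+1}|\le(1+c_0^2/\lambda^2)|U_i|$. Hence $|U_L|\le n^{L+1}$ for large $n$.

With probability tending to one uniformly over $\Theta$, the following hold:

- Every coordinate of every $\bar x_j-\bar x_1-\delta_{j1}$ is at most $\lambda$ in modulus.
- Every entry of $(S-\Sigma)_{U_L,U_L}$ is at most $\lambda'$ in modulus.
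- For every $l$, we have $|(S-\Sigma)_{l,U_L}|_{(m)}\le\lambda$.

The first two follow from normal tails and (2.2). For the third, apply (2.2) to a $1/2$-net of the unit sphere on each subset of $U_L$ of size $\min(m,|U_L|)$. There are at most $p(5n^{L+1})^m=p^{O(L)}$ events. When all three statements hold, induction gives $V_i\subset U_i$ for $i\le L$.

Consider the block $\Sigma_{V_{i+1}^c,V_i}$ for $i<L$. Each of its rows has $|\cdot|_{(m)}\le3\lambda$. Split its entries at the level $y_n=3\lambda/\sqrt m+\lambda^2=O(\nu_n)$. The entries of modulus at most $y_n$ form a matrix of norm at most $C_ny_n^{1-h}$.

Each row has fewer than $m$ remaining entries, so their $l_2$ norm is at most $3\lambda$. Each column has at most $C_ny_n^{-h}$ of them. By the Cauchy–Schwarz inequality in each row, their matrix has squared norm at most $9\lambda^2C_ny_n^{-h}\le9C_ny_n^{1-h}$. Thus (3.3) implies
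$$\|\Sigma_{V_{i+1}^c,V_i}\|\to0.$$

By induction, $(I-\Sigma/c_0)^i\widetilde\delta_j$ is within $o(1)$ of a vector supported on $V_i$, for $i\le L$. Put $q=1-c_0^{-2}$ and $V=V_L$. The expansion $\Sigma^{-1}=c_0^{-1}\sum_{i\ge0}(I-\Sigma/c_0)^i$ shows that $\Sigma^{-1}\widetilde\delta_j$ is within $O(q^L)+o(1)$ of a vector supported on $V$. The implied constant does not depend on $L$.

The $\Sigma$-orthogonal projection of $\Sigma^{-1}\widetilde\delta_j$ onto such vectors is $\Sigma_{VV}^{-1}\widetilde\delta_{j,V}$, extended by zeros. It therefore satisfies the same bound. Define
$$\widehat\beta_j=H_{\lambda'}(S_{VV})^{-1}\widetilde\delta_{j,V},$$
extended by zeros, with $\widehat\beta_j=0$ if the matrix is singular. By (2.1),
$$\|H_{\lambda'}(S_{VV})-\Sigma_{VV}\|\le C_n(3\lambda')^{1-h}\to0,\qquad\|\widetilde\delta_j-\delta_{j1}\|_2^2\le M(3\lambda)^{2-2g}\to0.$$
Hence $\|\widehat\beta_j-\beta_j\|_2\le O(q^L)+o(1)$.

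Use the scores (5.1), and recall that $\bar x_1'$ is independent of $\widehat\beta_j$. Apply Lemma A.5 with $t=q^{L/2}$, and apply Chebyshev's inequality to (A.11). Since $K$ is fixed and $R_{OPT}\ge\Phi(-\sqrt M/2)$, where $\Phi$ is the standard normal distribution function, we obtain $\limsup_n\mathcal R_n=O(q^L)$. As $L$ is arbitrary, $\mathcal R_n\to0$. ∎

### A.4 Proof of Theorem 4.1

Let $\varepsilon$ be given by Lemma A.2. Put $\alpha=n^{-1/2}$ and $k=\lfloor\varepsilon\alpha^{-h}\rfloor$. Take $\Sigma_0$ of order $k$ from that lemma, and let $w=\Sigma_0^{-1}e_1$. Let $W$ have $k$ rows equal to $\alpha\operatorname{sign}(w)^{\rm T}$ and all other rows zero. Set
$$\mu_1=0,\qquad\mu_2=\tau e_1,\qquad\Sigma=\begin{pmatrix}\Sigma_0&W^{\rm T}\\W&aI\end{pmatrix}.$$
Since $k\alpha\to0$, this parameter lies in $\Theta$ for large $n$.

By (2.2) and normal tails, with probability tending to one, $\widetilde\Sigma$ has zero off-diagonal blocks and $\widetilde\delta$ vanishes outside the first coordinate. The rule then uses only the first $k$ coordinates of the new observation. Its error is at least the Bayes error based on those coordinates, which is $\Phi(-\tau\sqrt{w_1}/2)$.

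On the other hand, $R_{OPT}=\Phi(-\tau\sqrt{\xi_1}/2)$, where
$$\xi_1=e_1^{\rm T}(\Sigma_0-W^{\rm T}W/a)^{-1}e_1\ge w_1+\|Ww\|_2^2/a=w_1+k\alpha^2\|w\|_1^2/a.$$
Both $w_1$ and $\xi_1$ lie in $[1/c_0,c_0]$. The excess error is therefore at least $ck^{3-2/s}/n\asymp n^{-1+h(3/2-1/s)}$. ∎

### A.5 Proof of Theorem 5.1

Fix $r$ with $\max(r_*,4/3,2g)<r<2$, and put $\vartheta=2/r-1\in(0,1/2)$. We have $R_{OPT}\ge\Phi(-\sqrt M/2)\ge n^{-O(1)}$. Thus, for a large fixed $B$, events of probability $O(p^{-B})$ contribute $O(n^{-2})$ to the expected ratio.

The vector $v_{j,i-1}$ is independent of $S_i$. By (2.2), normal tails and a union bound, the following hold outside an event of probability $O(p^{-B})$ when $A$ is large:

- The entries of $S_0-\Sigma$ are at most $\lambda$ in modulus.
- The coordinates of $\bar x_j-\bar x_1-\delta_{j1}$ are at most $\lambda\sqrt K$ in modulus.
- For all $i,j,s$ and $v=v_{j,i-1}$, we have $\|(S_i-\Sigma)v^{(s)}\|_\infty\le\lambda\|v^{(s)}\|_2$.

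We work on the event where these hold. Let $\Delta=\Sigma-\widetilde\Sigma$ and $d=C(3\lambda)^{1-h}$. By (2.1), $\|\Delta\|_1\le d\to0$. Since $r>r_*$, a Neumann series gives $\|\widetilde\Sigma^{-1}\|_r\lesssim1$. Again by (2.1),
$$\|\widetilde\delta_j-\delta_{j1}\|_2^2\le M(3\lambda\sqrt K)^{2-2g},\qquad\|\widetilde\delta_j\|_r\le2\|\delta_{j1}\|_r\le2\{(1+c_0)M\}^{1/r}.\tag{A.12}$$
The last step uses $|x|^r\le|x|^{2g}+x^2$.

Let $v=v_{j,i-1}$. By (2.1), each coordinate of the $s$th term of $\Psi_i(v)$ is at most twice the corresponding coordinate of $\Delta v^{(s)}$ in modulus. There are $O(\log p)$ blocks, so $\|\Psi_i(v)\|_r\lesssim d\log p\,\|v\|_r$. Consequently,
$$\|v_{j,i}\|_r\le n^{-i(1-h)/2+o(1)},\qquad0\le i\le J.\tag{A.13}$$

By (2.1), the squared $l_2$ distance between the $s$th term and $\Delta v^{(s)}$ is at most
$$\min\big\{\|\Delta v^{(s)}\|_2^2,\ 3\lambda\|v^{(s)}\|_2\|\Delta v^{(s)}\|_1\big\}\le\|v^{(s)}\|_2^2\min\{d^2,\ 3\lambda d\,2^{s/2}\}.$$
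The block has at most $2^s$ nonzero entries, each of modulus at most $2^{-s/r}\|v\|_r$. Thus $\|v^{(s)}\|_2^2\le2^{-s\vartheta}\|v\|_r^2$. Bound the last minimum by the geometric mean with weights $1-2\vartheta$ and $2\vartheta$. The powers of $2^s$ cancel, leaving $d^{2-2\vartheta}(3\lambda)^{2\vartheta}\|v\|_r^2$. The triangle inequality over the blocks gives
$$\|\Psi_i(v_{j,i-1})-\Delta v_{j,i-1}\|_2^2\le n^{-1+h(2-2/r)+o(1)}.\tag{A.14}$$

The definition of $\widehat\beta_j$ gives the identity
$$\Sigma\widehat\beta_j-\widetilde\delta_j=\sum_{i=1}^J\{\Delta v_{j,i-1}-\Psi_i(v_{j,i-1})\}+\Delta v_{j,J}.$$
By (A.13) and the choice of $J$, the last term has $l_2$ norm $O(n^{-1})$. Put
$$\epsilon_n^2=(K/n)^{1-g}+n^{-1+h(2-2/r)}.$$
Then (A.12) and (A.14) give $\max_j\|\widehat\beta_j-\beta_j\|_2\le n^{o(1)}\epsilon_n$.

The new observation and $\bar x_1'$ are independent of all the $\widehat\beta_j$. Apply normal tail bounds to (A.11), with a union bound over $j$. In every class, the score errors are at most $t=n^{o(1)}\epsilon_n$ outside an event of joint probability $O(p^{-B})$. Since $\kappa<1$, we have $t\to0$. Taking expectations in Lemma A.5 gives
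$$\sup_\Theta E\{R_{COR}(\mathbf X)/R_{OPT}-1\}\le n^{o(1)}\epsilon_n^2.$$

The rule does not depend on $r$, so we may let $r$ decrease to $\max(r_*,4/3,2g)$. If this maximum is $r_*$ or $4/3$, the second term of $\epsilon_n^2$ becomes $n^{-\gamma+o(1)}$. If it is $2g$, then $h(2-1/g)\le g$, and the second term is at most $n^{o(1)}(K/n)^{1-g}$. This proves Theorem 5.1 and completes the proof of Theorem 3.2. ∎
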